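\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\jj}{\mathsf{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{A Sharp Basin of Convexity for\\ Multi-Snapshot Spike Deconvolution via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable-projection objective for locating $K$ spikes from noisy Fourier snapshots, blurred by a known point spread function (PSF), is considered. Kalra, Ferreira Da Costa and Lee obtained a basin of strong convexity under the separation condition $\Delta>\frac23\rho\kappa^2$, with Euclidean radius at most of order $w/\kappa^2$. Here $\rho$ and $w$ are length scales of the PSF and $\kappa$ is a dynamic range of the amplitudes. It is shown that $\Delta>\frac12\rho$ suffices for all amplitudes, and that the constant $\frac12$ is optimal. The radius is enlarged to order $w\min\{1,\Delta/(\rho\kappa_0)\}$, where $\kappa_0\le\kappa$ is the ratio of the strongest to the weakest spike. This order is optimal for the Dirac PSF. Under the earlier separation condition, the basin contains a cube with side of order $w$, and neither the tolerated noise nor the error bound for each spike depends on $K$ or $\kappa$. Gradient descent is also shown to converge linearly from a ball whose radius is independent of the amplitudes, even when the objective is not convex on that ball.
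\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Suppose that $K$ spikes at unknown locations $\tau=(\tau_1,\dots,\tau_K)$ are convolved with a known real PSF $g$. They are observed in $L$ snapshots at the frequencies $f_i=\frac{2i-N-1}{2T}$, $i\in[N]$. Put
\[
a(t)=\big(\widehat g(f_i)e^{-\jj2\pi f_it}\big)_{i\in[N]},\qquad A_\gamma=[a(\gamma_1),\dots,a(\gamma_K)].
\]
The data are $Y=Y_0+Z$, where $Y_0=A_\tau X$, the amplitude matrix $X\in\mathbb C^{K\times L}$ has no zero row, and $Z$ is noise. Eliminating the amplitudes from the least-squares fit \cite{GP} leaves the variable-projection objective
\[
\ell(\gamma)=\frac1{2L}\norm{P_\gamma^\perp Y}_F^2,\qquad P_\gamma^\perp=I-A_\gamma A_\gamma^\dagger,\qquad\gamma\in\mathbb R^K.
\]
Let $d_{\mathbb T}$ be the distance on $\mathbb R/T\mathbb Z$. We write $\Delta_\gamma=\min_{i\ne k}d_{\mathbb T}(\gamma_i,\gamma_k)$, with $\Delta_\gamma=T$ if $K=1$, and $\Delta=\Delta_\tau$. The question is how small $\Delta$ may be, and how far from $\tau$ one may go, before $\ell$ stops being strongly convex.

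\subsection{Related Work}

The closest result is Theorem~1 of Kalra, Ferreira Da Costa and Lee \cite{KFL}, which is recalled in \eqref{eq:old} below. Its separation condition and its radius both deteriorate quadratically in a dynamic range $\kappa$. Since $\kappa^2\ge K/L$, this is restrictive even for equally strong spikes when snapshots are few.

For the joint objective in locations and amplitudes, basins are studied in \cite{TABL}, and a preconditioned method with a rate independent of the dynamic range is analyzed in \cite{FC}. Gabet et al.\ \cite{GKFL} treat a Gauss--Newton iteration for that objective. In the notation of Section~\ref{sec:main}, they assume $\Delta>\frac23\rho_1$, and their initialization radius decays like $1/\kappa_0$. Variable projection for general separable models is studied in \cite{MFP}, and the landscape of the MUSIC function in \cite{FLL}.

The conditioning of Vandermonde matrices is governed by the Beurling--Selberg functions \cite{Vaaler,Moitra}. Weights of bounded variation are treated in \cite{F23} and, through a decomposition into layers, in \cite{GFL}. Convexity requires a bound for the confluent matrix, which also contains the derivatives of the columns. For a flat spectrum such bounds are given in \cite{FM}, and down to the critical separation in \cite{Hockmann}. For general weights, \cite{KFL,GKFL} work with the constant $\frac23$. Another approach, which we know only from its description in \cite{GFL}, is proposed in \cite{F26}.

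\subsection{Contributions}

\begin{enumerate}
\item \textbf{Optimal Separation Constant:} The condition $\Delta>\frac23\rho\kappa^2$ is replaced by $\Delta>\frac12\rho$. No smaller constant works for all PSFs and amplitudes.
\item \textbf{Basin of Optimal Size:} The Euclidean radius grows from $w/\kappa^2$ to $w\min\{1,\Delta/(\rho\kappa_0)\}$. For the Dirac PSF we prove a matching upper bound for every $K\ge2$.
\item \textbf{Noise Tolerance Independent of the Model Order:} Under the separation condition of \cite{KFL}, the tolerated noise grows by a factor of order at least $\kappa\sqrt K$, and each location is estimated with an error bound free of $K$.
\item \textbf{Guarantees Beyond Convexity:} The critical point is unique in a cube, and gradient descent converges from a ball, whose sizes do not depend on the amplitudes. This addresses a question raised in the Discussion of \cite{KFL}.
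\end{enumerate}

\subsection{Mathematical Notation}

We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, $\langle U,U'\rangle=\operatorname{Re}\tr(U^\HH U')$, and $x_+=\max\{x,0\}$. The matrix $A^{(p)}_\gamma$ has columns $a^{(p)}(\gamma_k)$, and is written $A'_\gamma$, $A''_\gamma$ for $p=1,2$. The pointwise total variation of a function $h$ on $\mathbb R$ is $\TV(h)$. The letters $c,C$ denote positive constants that depend only on the margin $\eta$ in \eqref{eq:sep} and may change from line to line. Constants with a numerical subscript also depend only on $\eta$, but are fixed.

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:key} proves the conditioning bounds, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:disc} lists what remains open. The appendices collect known inequalities and derivative formulas.

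\section{Main Results}\label{sec:main}

We use the PSF parameters of \cite{KFL}. For $p=0,1,2$, let
\[
P_p(f)=(2\pi f)^{2p}|\widehat g(f)|^2\,\mathbf 1_{[f_1,f_N]}(f),\qquad E_p=\int P_p,\qquad\rho_p=\frac{\TV(P_p)}{E_p}.
\]
These are the truncated power spectral densities of $g,g',g''$, their energies, and their normalized variations. The functions $P_p$ are even because $g$ is real. We assume only that $P_0$ has bounded variation and $E_0>0$. Set
\[
\rho=\max_p\rho_p,\qquad w=\sqrt{E_1/E_2},\qquad\theta=\rho/\Delta .
\]
The Cauchy--Schwarz inequality gives $w^2\le E_0/E_1$. For the Dirac PSF, $\widehat g\equiv1$, we have
\begin{equation}\label{eq:dirac}
E_p=\frac{\pi^{2p}}{2p+1}\Big(\frac{N-1}T\Big)^{2p+1},\qquad\rho=\frac{20\,T}{N-1},\qquad w=\frac{\sqrt{5/3}\;T}{\pi(N-1)} .
\end{equation}

The strength of spike $k$ is $r_k=\norm{e_k^{\mathsf T}X}_2/\sqrt L$. With $r_{\min}$ and $r_{\max}$ the extreme strengths, put
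\[
D=\diag(r_1,\dots,r_K),\qquad\kappa_0=\frac{r_{\max}}{r_{\min}},\qquad\kappa=\frac{\norm X}{\sqrt L\,r_{\min}}\ge\kappa_0 .
\]
The noise is measured through the residual covariance:
\[
R=\tfrac1L\big(YY^\HH-Y_0Y_0^\HH\big)-\sigma I,\qquad\varepsilon=\frac{\norm R}{T\sqrt{E_0E_1}\,r_{\min}^2},
\]
where $\sigma\in\mathbb R$ minimizes $\norm R$.

In this notation,\footnote{The row norms in \cite{KFL} are not divided by $\sqrt L$, although $\ell$ and $R$ carry the factor $1/L$. We read its statements with the present normalization, which is invariant under repeating the snapshots.} \cite[Theorem~1]{KFL} asserts strong convexity and a unique local minimizer on the ball $\norm{\gamma-\tau}_2\le\varrho$ when
\begin{equation}\label{eq:old}
\Delta>\tfrac23\rho\kappa^2,\qquad
\varrho=\min\Big\{\tfrac12\big(\Delta-\tfrac23\rho\kappa^2\big),\frac{cw}{\kappa^2}\Big\},\qquad
\varepsilon\le c\min\Big\{w,\frac{\varrho\kappa_0}{\sqrt K}\Big\}.
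\end{equation}

\subsection{Local Neighborhood and Geometry}

Fix any margin $\eta\in(0,1)$. Our separation hypothesis is that
\begin{equation}\label{eq:sep}
(1-\eta)\Delta\ge\frac\rho2,\qquad\text{or else}\qquad\widehat g\equiv1\ \text{ and }\ (1-\eta)\Delta\ge\frac{2T}{N-1}.
\end{equation}
The basin will be a ball for the following norm on $\mathbb R^K$:
\[
\norm\delta_X=\max\Big\{\norm\delta_\infty,\ \theta\,\frac{\norm{\diag(\delta)X}}{\sqrt L\,r_{\min}}\Big\}.
\]

\begin{theorem}[Basin of convexity]\label{thm:main}
There are constants $c_0,c_1,C_0>0$, depending only on $\eta$, for which the following holds under \eqref{eq:sep}. Define
\[
\mathcal B=\{\gamma:\norm{\gamma-\tau}_X\le c_0w\}\ \subseteq\ \mathcal Q=\{\gamma:\norm{\gamma-\tau}_\infty\le c_0w\},
\qquad\Gamma=\min\big\{1+\theta\sqrt K,\ e^{C_0\theta^2\kappa^2}\big\}.
\]
\begin{itemize}
\item[(a)] If $\varepsilon\le c_1w$, then
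\[
c\,TE_1D^2\preceq\nabla^2\ell(\gamma)\preceq C\,TE_1D^2\qquad\text{for all }\gamma\in\mathcal B .
\]
\item[(b)] If $\Gamma\varepsilon\le c_1w$, then $\ell$ has exactly one critical point $\gamma_\star$ in $\mathcal Q$. It lies in the interior of $\mathcal B$, and it is the only local minimizer of the restriction of $\ell$ to $\mathcal Q$.
\end{itemize}
\end{theorem}

\begin{theorem}[Estimation error]\label{thm:err}
Under the hypotheses of Theorem~\ref{thm:main}(b),
\[
\norm{\gamma_\star-\tau}_\infty\le C\,\Gamma\varepsilon,\qquad\norm{D(\gamma_\star-\tau)}_2\le C\sqrt K\,r_{\min}\,\varepsilon .
\]
\end{theorem}

The proofs are in Sections~\ref{sec:hess} and~\ref{sec:loc}.

\medskip\noindent\textbf{Interpretation:}
We have $\norm{\diag(\delta)X}\le\min\{\sqrt L\,r_{\max}\norm\delta_2,\norm X\norm\delta_\infty\}$. Hence $\mathcal B$ contains both of the sets
\begin{equation}\label{eq:balls}
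\norm{\gamma-\tau}_2\le c_0w\min\Big\{1,\frac\Delta{\rho\kappa_0}\Big\},\qquad
\norm{\gamma-\tau}_\infty\le c_0w\min\Big\{1,\frac\Delta{\rho\kappa}\Big\}.
\end{equation}

Suppose now that $\Delta>\frac23\rho\kappa^2$, as in \eqref{eq:old}. Then \eqref{eq:sep} holds with $\eta=\frac14$, so all constants are absolute. Moreover $\theta\kappa\le\frac32$, so $\Gamma$ is bounded by an absolute constant. The results compare as follows, up to such constants.
\begin{center}
\begin{tabular}{lll}
\hline
 & \cite[Theorems 1 and 2]{KFL} & Theorems \ref{thm:main} and \ref{thm:err}\\
\hline
Basin & $\norm{\gamma-\tau}_2\le w/\kappa^2$ at best & $\norm{\gamma-\tau}_\infty\le w$\\
Noise & $\varepsilon\le w/(\kappa\sqrt K)$ at best & $\varepsilon\le w$\\
Error & $\norm{\gamma_\star-\tau}_2\le\sqrt K\varepsilon$ & $\norm{\gamma_\star-\tau}_\infty\le\varepsilon$\\
\hline
\end{tabular}
\end{center}
The range $\frac12\rho<\Delta\le\frac23\rho\kappa^2$ is not covered by \eqref{eq:old} at all.

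\subsection{Optimality of the Separation, Radius and Noise Level}

\begin{theorem}[Converse bounds]\label{thm:opt}
\leavevmode
\begin{itemize}
\item[(a)] For every $\lambda<1$, there is a noiseless instance with $\kappa_0=1$ and $\Delta>\lambda\rho/2$ in which $\ell$ vanishes on a line through $\tau$. There is also such an instance with $\widehat g\equiv1$ and $\Delta>2\lambda T/(N-1)$.
\item[(b)] Let $\widehat g\equiv1$ and $\kappa_0\ge1$, and let $K,m\ge2$ be integers with $Km\le N$. For every $L$, there is a noiseless instance with $K$ spikes, separation $\Delta=mT/N$ and strength ratio $\kappa_0$, and a point $\gamma$ with
\[
\norm{\gamma-\tau}_2\le\min\{T/N,\ 5\Delta/\kappa_0\},
\]
such that $\ell$ is not convex on any ball around $\gamma$.
\item[(c)] Let $\widehat g\equiv1$. For every $\tau$, there is an instance with $\kappa=1$ and $\varepsilon\le3w$ in which $\ell$ vanishes on a line through $\tau$.
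\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:opt}. Part (a) shows that both thresholds in \eqref{eq:sep} are sharp. By \eqref{eq:dirac}, the Euclidean radius in \eqref{eq:balls} has order $\min\{T/N,\Delta/\kappa_0\}$ for the Dirac PSF, which matches part (b). Part (c) matches the noise level in Theorem~\ref{thm:main}(a).

\subsection{Local Convergence Analysis of Gradient Descent}

\begin{theorem}[Convergence beyond the basin of convexity]\label{thm:gd}
There are constants $c_2,c_3>0$ with the following property. Assume \eqref{eq:sep} and $\sqrt K\varepsilon\le c_2w$, and let $\alpha=c_3/(TE_1r_{\max}^2)$. If $\norm{\gamma^0-\tau}_2\le c_0w/2$, then the iterates $\gamma^{t+1}=\gamma^t-\alpha\nabla\ell(\gamma^t)$ satisfy
\[
\norm{\gamma^t-\gamma_\star}_2^2\le(1-c/\kappa_0^2)^t\,\norm{\gamma^0-\gamma_\star}_2^2\qquad\text{for all }t\ge0.
\]
\end{theorem}

The proof is in Section~\ref{sec:gd}. The rate has the same order as in \cite{KFL}, but the initialization radius no longer involves the amplitudes. By Theorem~\ref{thm:opt}(b), this radius can exceed that of the largest ball of convexity centered at $\tau$ by an arbitrarily large factor.

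\section{Key Technical Lemmas about Conditioning of Structured Matrices}\label{sec:key}

The curvature of $\ell$ comes from the matrix $S_\gamma=(A_\gamma')^\HH P_\gamma^\perp A_\gamma'$. We bound it from below by slicing $P_1$ into level sets. Each level set is a union of mirror pairs of intervals, so the basic case is that of two blocks of frequencies with an arbitrary gap between them.

In the next proof, Step~1 resembles Haraux's device for adding one frequency to an Ingham inequality \cite{Haraux}. The positivity used in Step~2 is that of the Schur product theorem, as in spatial smoothing \cite{SWK}.

\begin{lemma}[Two blocks]\label{lem:two}
Let $\Delta_\gamma>0$, $q=T/\Delta_\gamma\ge1$ and $z_k=e^{-\jj2\pi\gamma_k/T}$. Let $m\ge n$ be integers with $\beta:=n+1-q>0$. For $u,v\in\mathbb C^K$, put $y_p=\sum_k(u_k+pv_k)z_k^p$. Then
\[
\sum_{p=0}^{n-1}\big(|y_p|^2+|y_{m+p}|^2\big)\ge\frac{m^2\beta^5}{128\,n^4}\norm v_2^2 .
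\]
\end{lemma}

\begin{proof}
Equip polynomials with the inner product $(F,G)=\sum_p\overline{F_p}G_p$ of their coefficients. Let $\mathcal H$ be the space of polynomials of degree at most $n$ that vanish at $z_1,\dots,z_K$. Define $H_k\in\mathcal H$ by
\[
(H_k,G)=z_kG'(z_k)\qquad\text{for all }G\in\mathcal H,
\]
and set $\mu=\sum_k|v_k|^2\norm{H_k}_2^2$. We use the large sieve \eqref{eq:sieve} three times.

\emph{Step 1: $\norm{H_k}_2^2\ge\beta^3/32$.}
Let $n_2=\lceil\beta/2\rceil$ and $n_1=n+1-n_2$. Then $n_1\ge n_1+1-q>\beta/2$. By \eqref{eq:sieve}, the Vandermonde matrix with $n_1$ rows has Gram matrix at least $\frac\beta2I$. So there is a polynomial $U$ of degree less than $n_1$ with $U(z_k)=1$, $U(z_i)=0$ for $i\ne k$, and $\norm U_2^2\le2/\beta$.

The polynomial $G(z)=U(z)\big((z/z_k)^{n_2}-1\big)$ belongs to $\mathcal H$. It satisfies $z_kG'(z_k)=n_2$ and $\norm G_2^2\le8/\beta$. The Cauchy--Schwarz inequality gives $\norm{H_k}_2^2\ge n_2^2\beta/8\ge\beta^3/32$.

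\emph{Step 2: a test polynomial.}
Write $H_k(z)=(1-z/z_k)Q_k(z)$ with $\deg Q_k<n$, and let
\[
F(z)=\sum_k\overline{v_k}\,H_k(z)\sum_{p=0}^{m-1}(z/z_k)^p=\sum_k\overline{v_k}\,Q_k(z)\big(1-(z/z_k)^m\big).
\]
The second expression shows that the coefficients of $F$ are supported on the disjoint blocks $\{0,\dots,n-1\}$ and $\{m,\dots,m+n-1\}$. The first shows that $F(z_i)=0$ for all $i$. Since $z_iH_k'(z_i)=(H_i,H_k)$, we obtain
\begin{align*}
\sum_pF_py_p=\sum_iv_iz_iF'(z_i)
&=\sum_{p=0}^{m-1}\sum_{i,k}v_iz_i^p\,\overline{v_kz_k^p}\,(H_i,H_k)\\
&=\sum_{p=0}^{m-1}\Big\lVert\sum_k\overline{v_kz_k^p}\,H_k\Big\rVert_2^2\ \ge\ (m+1-q)\mu .
\end{align*}
The last step applies \eqref{eq:sieve} to each coefficient separately.

\emph{Step 3: the norm of $F$.}
Let $H_{k,l}$ be the coefficients of $H_k$. For $0\le p<n$, the coefficient of $z^p$ in $Q_k$ is $\sum_{l=0}^pH_{k,l}z_k^{l-p}$. If $|b_k|=|v_k|$ for all $k$, then the Cauchy--Schwarz inequality and \eqref{eq:sieve} give
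\[
\Big\lVert\sum_kb_kQ_k\Big\rVert_2^2\le n\sum_{l=0}^{n-1}\sum_{p=0}^{n-1}\Big|\sum_kb_kH_{k,l}z_k^{l-p}\Big|^2\le n(n-1+q)\mu\le2n^2\mu .
\]
Applying this to each block yields $\norm F_2^2\le4n^2\mu$.

By Steps 2 and 3 and the Cauchy--Schwarz inequality, the sum in the lemma is at least $(m+1-q)^2\mu/(4n^2)$. Since $q\ge1$ and $m\ge n$, we have $m+1-q\ge m\beta/n$. Step~1 completes the proof.
\end{proof}

\begin{lemma}[Curvature down to the threshold]\label{lem:S}
If $\Delta_\gamma>\rho_1/2$, then
\[
S_\gamma\succeq\frac{TE_1}{256}\Big(1-\frac{\rho_1}{2\Delta_\gamma}\Big)^5I .
\]
\end{lemma}

\begin{proof}
We have $v^\HH S_\gamma v=\min_u\norm{A_\gamma u+A'_\gamma v}_2^2$. Fix $u$ and $v$, and put
\[
y(x)=\sum_k\Big(\frac{\jj T}{2\pi}u_k+xv_k\Big)e^{-\jj2\pi x\gamma_k/T}.
\]
The function $P_1$ is even and vanishes at $0$. By \eqref{eq:coarea}, for almost every $s>0$ the set $\{P_1>s\}$ is therefore a finite disjoint union of pairs $I\cup(-I)$, with intervals $I\subset(0,f_N]$. Write $\int\!\sum$ for summation over these $I$ followed by integration in $s$. Then
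\begin{equation}\label{eq:layers}
\int\!\sum|I|=\frac{E_1}2,\qquad\int\!\sum1=\frac{\rho_1E_1}4,\qquad
\norm{A_\gamma u+A'_\gamma v}_2^2\ge\int\!\sum\ \sum_{f_i\in I\cup(-I)}\frac{|y(Tf_i)|^2}{(Tf_i)^2}.
\end{equation}

Let $q=T/\Delta_\gamma$ and $\psi(x)=x(1-q/x)_+^5$, with $\psi(0)=0$. This function is nondecreasing. We claim that the innermost sum in \eqref{eq:layers} is at least $\psi(T|I|)\norm v_2^2/128$.

To prove the claim, we may assume $T|I|>q$. If $I$ contains $n$ sampled frequencies, then $n+1\ge T|I|>q\ge1$. Let $b$ be the largest value of $Tf_i$ with $f_i\in I$. The values $Tf_i$ in the sum form the two disjoint blocks
\[
-b+\{0,\dots,n-1\}\qquad\text{and}\qquad-b+m+\{0,\dots,n-1\},
\]
where $m=2b-n+1$ is an integer and $m\ge n$. In particular $b\le m$. The sequence $p\mapsto y(p-b)$ has the form required by Lemma~\ref{lem:two}, with each $v_k$ multiplied by a number of modulus one. So the sum is at least
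\[
\frac1{m^2}\cdot\frac{m^2(n+1-q)^5}{128\,n^4}\norm v_2^2\ge\frac{\psi(n+1)}{128}\norm v_2^2,
\]
which proves the claim.

Finally, \eqref{eq:layers} and H\"older's inequality give
\[
\frac{TE_1}2\Big(1-\frac{\rho_1}{2\Delta_\gamma}\Big)=\int\!\sum(T|I|-q)\le\Big(\int\!\sum\psi(T|I|)\Big)^{1/5}\Big(\frac{TE_1}2\Big)^{4/5}.
\]
Together with the claim, this proves the lemma.
\end{proof}

We also need the decay of the interaction between two spikes.

\begin{lemma}[Off-diagonal decay]\label{lem:decay}
For $p,p'\in\{0,1,2\}$ and $d_{\mathbb T}(s,t)>0$,
\[
\big|a^{(p)}(s)^\HH a^{(p')}(t)\big|\le T\sqrt{E_pE_{p'}}\ \frac{3\rho}{4\,d_{\mathbb T}(s,t)} .
\]
\end{lemma}

\begin{proof}
Let $\xi=2\pi f$ and $h=\xi^{p+p'}P_0$. The left-hand side equals $|\sum_ih(f_i)e^{\jj2\pi f_i(s-t)}|$. Summation by parts bounds it by
\[
\frac{\TV(h)}{2|\sin(\pi(s-t)/T)|}\le\frac{T\TV(h)}{4\,d_{\mathbb T}(s,t)}.
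\]
It remains to show that $\TV(h)\le3\rho\sqrt{E_pE_{p'}}$. For even $p+p'$, this follows from the definition of $\rho$ and from $E_1^2\le E_0E_2$. For $p'=p+1$, put $\lambda=\sqrt{E_{p+1}/E_p}$ and factor $h=h_1h_2$ with
\[
h_1=\frac{\lambda\xi}{\lambda^2+\xi^2},\qquad h_2=\lambda P_p+\lambda^{-1}P_{p+1}.
\]
Here $\sup|h_1|=\frac12$, $\TV(h_1)=2$ and $\sup|h_2|\le\frac12\TV(h_2)$. Hence $\TV(h)\le\frac32\TV(h_2)\le3\rho\sqrt{E_pE_{p+1}}$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We first express the derivatives of $\ell$ through three matrices that almost commute with diagonal matrices. This property yields the Hessian bounds and a localized inequality for the gradient. The latter controls all critical points in $\mathcal Q$, as well as gradient descent.

\subsection{Normalization and Commutator Bounds}\label{sec:norm}

In Sections~\ref{sec:norm}--\ref{sec:gd}, we absorb the factor $1/\sqrt L$ into $X$ and $Y$. Thus $\norm{\diag(v)X}_F=\norm{Dv}_2$ and $\norm X=\kappa r_{\min}$.

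The statements are unchanged if $\widehat g$ and $Y$ are multiplied by a common positive number. They are also unchanged under the change of time unit $t\mapsto\lambda t$, $\widehat g(f)\mapsto\widehat g(\lambda f)$. The latter multiplies $T,\Delta,\rho,w,\varepsilon$ by $\lambda$, and $TE_p$ by $\lambda^{-2p}$. We may therefore assume
\[
TE_0=TE_1=1,\qquad\text{so that}\qquad TE_2=w^{-2},\quad w\le1,\quad\norm R=\varepsilon r_{\min}^2 .
\]
We take $c_0\le\eta/4$. Until $c_0$ is fixed in Section~\ref{sec:loc}, the constants $c,C$ do not depend on it. They never depend on $c_1$ or $c_2$.

\begin{lemma}\label{lem:unif}
Under \eqref{eq:sep}, we have $\theta\le10$ and $w\le\Delta$. Moreover, for all $\gamma\in\mathcal Q$,
\[
\norm{A_\gamma}+\norm{A'_\gamma}+w\norm{A''_\gamma}\le C,\qquad A_\gamma^\HH A_\gamma\succeq cI,\qquad cI\preceq S_\gamma\preceq CI .
\]
\end{lemma}

\begin{proof}
Consider the first case of \eqref{eq:sep}, in which $\theta\le2$. Since $P_0\le\frac12\TV(P_0)\le\frac12\rho E_0$, at most half of the mass of $P_0$ lies in $|f|\le1/(2\rho)$. So $E_1\ge\pi^2E_0/(2\rho^2)$, and $w\le\sqrt{E_0/E_1}\le\rho/2\le\Delta$. For $\gamma\in\mathcal Q$, it follows that $\Delta_\gamma\ge(1-\eta/2)\Delta$ and
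\[
\frac\rho{2\Delta_\gamma}\le\frac{1-\eta}{1-\eta/2}\le1-\frac\eta2 .
\]
Lemmas~\ref{lem:S} and~\ref{lem:weighted} now give the matrix bounds.

In the second case, \eqref{eq:dirac} gives $\theta\le10$ and $w\le\Delta$. Again $\Delta_\gamma\ge(1-\eta/2)\Delta$, so the upper bounds follow from Lemma~\ref{lem:weighted}. With $n=\lfloor N/2\rfloor$, we have $T/\Delta_\gamma\le(1-\eta/2)n$. Before normalization, \eqref{eq:sieve} and Lemma~\ref{lem:two} with $m=n$ then give
\[
A_\gamma^\HH A_\gamma\succeq\frac N2I,\qquad S_\gamma\succeq\Big(\frac{2\pi}T\Big)^2\frac{(\eta/2)^5n^3}{128}I .
\]
By \eqref{eq:dirac}, these are at least $cTE_0I$ and $cTE_1I$.
\end{proof}

Fix $\gamma\in\mathcal Q$ and drop it from the subscripts. Put
\[
\delta=\gamma-\tau,\qquad\Xi=\diag(\delta)X,\qquad W=\int_0^1A'_{\tau+s\delta}\,ds,
\]
so that $Y_0=AX-W\Xi$. Define
\[
M_0=A^\dagger W,\qquad M_1=(A')^\HH P^\perp W,\qquad M_2=w(A'')^\HH P^\perp W .
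\]
Then
\begin{equation}\label{eq:M}
\widehat X:=A^\dagger Y_0=X-M_0\Xi,\qquad(A')^\HH P^\perp Y_0=-M_1\Xi,\qquad w(A'')^\HH P^\perp Y_0=-M_2\Xi .
\end{equation}
Since $A'-A'_{\tau+s\delta}=\int_s^1A''_{\tau+t\delta}\,dt\,\diag(\delta)$, Lemma~\ref{lem:unif} also gives
\begin{equation}\label{eq:M1S}
\norm{M_1-S}\le C\norm\delta_\infty/w\le Cc_0 .
\end{equation}

Label the spikes in cyclic order on the torus, and let $|i-k|_K$ be the distance in $\mathbb Z/K\mathbb Z$. For $\phi\in\mathbb R^K$, write
\[
\Phi=\diag(\phi),\qquad[\phi]^2=\sum_{i\ne k}\frac{(\phi_i-\phi_k)^2}{|i-k|_K^2}.
\]
The all-ones vector has $[\mathbf 1]=0$, and $[e_k]^2\le2\pi^2/3$. The next lemma uses commutators to pass off-diagonal decay through a matrix inverse, an idea familiar from \cite{Jaffard}.

\begin{lemma}\label{lem:comm}
For $p=0,1,2$, we have $\norm{M_p}\le C$ and $\norm{\Phi M_p-M_p\Phi}_F\le C\theta[\phi]$. Consequently,
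\begin{equation}\label{eq:comm}
\norm{\Phi M_p\Xi-M_p\Phi\Xi}_F\le C\theta[\phi]\,\norm\Xi .
\end{equation}
\end{lemma}

\begin{proof}
Call a $K\times K$ matrix \emph{good} if it satisfies the two stated bounds. Let $\gamma',\gamma''\in\mathcal Q$. For $i\ne k$,
\[
d_{\mathbb T}(\gamma_i',\gamma_k'')\ge\Delta|i-k|_K-2c_0w\ge\tfrac12\Delta|i-k|_K .
\]
Let $U$ and $U'$ each be one of $A,A',wA''$, evaluated at $\gamma'$ and $\gamma''$ respectively. By Lemma~\ref{lem:decay}, the $(i,k)$ entry of $U^\HH U'$ has modulus at most $3\theta/(2|i-k|_K)$. With Lemma~\ref{lem:unif}, this shows that $U^\HH U'$ is good.

Averages of good matrices are good. So are the sum and the product of two good matrices, the latter by the Leibniz rule. The identity
\[
\Phi G^{-1}-G^{-1}\Phi=-G^{-1}(\Phi G-G\Phi)G^{-1}
\]
with $G=A^\HH A$ shows that $G^{-1}$ is good. It remains to write
\[
M_0=G^{-1}A^\HH W,\qquad M_1=(A')^\HH W-(A')^\HH AM_0,\qquad M_2=w(A'')^\HH W-w(A'')^\HH AM_0 .\qedhere
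\]
\end{proof}

On $\mathcal Q$ the trace of $P^\perp$ is constant. Hence $\ell$ differs by a constant from $\ell_0+\ell_R$, where
\[
\ell_0=\tfrac12\tr(P^\perp Y_0Y_0^\HH),\qquad\ell_R=\tfrac12\tr(P^\perp R).
\]
Let $v\in\mathbb R^K$ and $V=\diag(v)$. Lemma~\ref{lem:deriv} and \eqref{eq:M} give
\begin{align}
\langle\nabla\ell_0,v\rangle&=\langle M_1\Xi,V\widehat X\rangle,\label{eq:grad}\\
v^{\mathsf T}\nabla^2\ell_0\,v&=\langle V\widehat X,SV\widehat X\rangle-\norm{(A^\dagger)^\HH VM_1\Xi}_F^2
-2\langle VM_1\Xi,A^\dagger A'V\widehat X\rangle+\tfrac1w\langle VM_2\Xi,V\widehat X\rangle.\label{eq:hess}
\end{align}

For $\ell_R$, we apply the inequality $|\tr(RUU')|\le\norm R\norm U_F\norm{U'}_F$ to each term of Lemma~\ref{lem:deriv}. For the $k$th partial derivative we factor $J=(P^\perp A'e_k)(e_k^{\mathsf T}A^\dagger)$. For the Hessian, the matrices $J$, $Q$, $VA^\dagger$ and $wA''V$ all have Frobenius norm at most $C\norm v_2$. Therefore
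\begin{equation}\label{eq:noise}
\norm{\nabla\ell_R}_\infty\le C\varepsilon r_{\min}^2,\qquad
|v^{\mathsf T}\nabla^2\ell_R\,v|\le C\frac{\varepsilon r_{\min}^2}w\norm v_2^2\le C\frac\varepsilon w\norm{Dv}_2^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:hess}

Let $\gamma\in\mathcal B$, so that $|\delta_k|\le c_0w$ and $\theta\norm\Xi\le c_0wr_{\min}$. Taking $\phi=e_k$ in \eqref{eq:comm} gives
\[
\norm{e_k^{\mathsf T}M_p\Xi}_2\le C\big(r_k|\delta_k|+\theta\norm\Xi\big)\le Cc_0w\,r_k .
\]
Hence $\norm{VM_p\Xi}_F\le Cc_0w\norm{Dv}_2$ for $p=0,1,2$. For small $c_0$, the case $p=0$ yields
\[
\tfrac12\norm{Dv}_2\le\norm{V\widehat X}_F\le2\norm{Dv}_2 .
\]
By Lemma~\ref{lem:unif}, the first term of \eqref{eq:hess} thus lies between $c\norm{Dv}_2^2$ and $C\norm{Dv}_2^2$. Each of the other three terms has modulus at most $Cc_0\norm{Dv}_2^2$. By \eqref{eq:noise}, the noise contributes at most $Cc_1\norm{Dv}_2^2$. Part (a) follows for all sufficiently small $c_0$ and $c_1$. \qed

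\subsection{Proof of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:err}}\label{sec:loc}

The argument is modeled on the Caccioppoli inequality and the logarithmic cutoff of elliptic regularity theory.

\begin{lemma}[Localized gradient inequality]\label{lem:loc}
If $c_0$ is small enough, then for all $\gamma\in\mathcal Q$ and $\phi\in\mathbb R^K$,
\[
\langle\nabla\ell(\gamma),\Phi^2\delta\rangle\ge c\norm{\Phi D\delta}_2^2-C\theta^2[\phi]^2\norm\Xi^2-C\varepsilon^2r_{\min}^2\norm\phi_2^2 .
\]
\end{lemma}

\begin{proof}
Let $x=\norm{\Phi\Xi}_F=\norm{\Phi D\delta}_2$ and $y=\theta[\phi]\norm\Xi$. By \eqref{eq:grad} and \eqref{eq:M},
\[
\langle\nabla\ell_0,\Phi^2\delta\rangle=\langle\Phi M_1\Xi,\Phi\Xi\rangle-\langle\Phi M_1\Xi,\diag(\delta)\Phi M_0\Xi\rangle .
\]
By \eqref{eq:comm}, \eqref{eq:M1S} and $S\succeq cI$, the first inner product is at least $(c-Cc_0)x^2-Cxy$. By \eqref{eq:comm} and $\norm\delta_\infty\le c_0$, the second has modulus at most $Cc_0(x+y)^2$. By \eqref{eq:noise},
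\[
|\langle\nabla\ell_R,\Phi^2\delta\rangle|\le C\varepsilon r_{\min}^2\sum_k\phi_k^2|\delta_k|\le C\varepsilon r_{\min}\norm\phi_2\,x .
\]
Young's inequality completes the proof.
\end{proof}

We now fix $c_0$. Let $\gamma\in\mathcal Q$ be a critical point of $\ell$, or a local minimizer of its restriction to $\mathcal Q$. Moving a single coordinate toward $\tau_k$ keeps the point in $\mathcal Q$. So in both cases $\delta_k\,\partial_k\ell(\gamma)\le0$ for every $k$. Lemma~\ref{lem:loc} then gives
\begin{equation}\label{eq:cacc}
\norm{\Phi D\delta}_2\le C\big(\theta[\phi]\norm\Xi+\varepsilon r_{\min}\norm\phi_2\big)\qquad\text{for all }\phi\in\mathbb R^K .
\end{equation}

\emph{A bound in terms of $K$.}
The choice $\phi=\mathbf 1$ yields
\begin{equation}\label{eq:l2}
\norm\Xi\le\norm{D\delta}_2\le C\sqrt K\,\varepsilon r_{\min}.
\end{equation}
The choice $\phi=e_k$ then yields $|\delta_k|\le C(1+\theta\sqrt K)\varepsilon$. Hence $\norm\delta_X\le C(1+\theta\sqrt K)\varepsilon$.

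\emph{A bound free of $K$.}
Choose $k$ with $|\delta_k|=\norm\delta_\infty$. For a real number $n\ge e$, put
\[
d_i=1+|i-k|_K,\qquad\phi_i=\Big(1-\frac{\log d_i}{\log n}\Big)_+ .
\]
Each positive integer occurs at most twice among the $d_i$. So $\phi_k=1$ and $\norm\phi_2^2\le2n$.

If $d_i<d_{i'}$, then $|i-i'|_K\ge d_{i'}-d_i$ and $|\phi_i-\phi_{i'}|\le\log(d_{i'}/d_i)/\log n$. Moreover $\phi_i=\phi_{i'}$ unless $d_i<n$. Since $\log(1+t)/t$ is decreasing,
\[
[\phi]^2\le\frac8{\log^2n}\sum_{1\le d<n}\ \sum_{l\ge1}\frac{\log^2(1+l/d)}{l^2}
\le\frac8{\log^2n}\sum_{1\le d<n}\frac1d\int_0^\infty\frac{\log^2(1+t)}{t^2}\,dt\le\frac C{\log n}.
\]
Inserting this and $\norm\Xi\le\kappa r_{\min}\norm\delta_\infty$ into \eqref{eq:cacc}, we find a constant $C_1$ with
\[
\norm\delta_\infty\le\frac{C_1\theta\kappa}{\sqrt{\log n}}\norm\delta_\infty+C_1\sqrt n\,\varepsilon .
\]
Take $\log n=1+4C_1^2\theta^2\kappa^2$. Then $\norm\delta_\infty\le2C_1\sqrt n\,\varepsilon$. With $C_0=2C_1^2+1$, it follows that
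\[
\norm\delta_X\le\max\{1,\theta\kappa\}\norm\delta_\infty\le Ce^{C_0\theta^2\kappa^2}\varepsilon .
\]

\emph{Conclusion.}
The two bounds give $\norm\delta_X\le C\Gamma\varepsilon$, which is less than $c_0w$ when $c_1$ is small. So every critical point in $\mathcal Q$, and every local minimizer on $\mathcal Q$, lies in the interior of $\mathcal B$. In particular, each such local minimizer is a critical point. At least one exists, because $\mathcal Q$ is compact. By part (a), the convex set $\mathcal B$ contains at most one critical point. This proves Theorem~\ref{thm:main}(b). The bound on $\norm\delta_X$ and \eqref{eq:l2} prove Theorem~\ref{thm:err}. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{sec:gd}

Since $\Gamma\le11\sqrt K$, Theorems~\ref{thm:main} and~\ref{thm:err} apply for small $c_2$. Writing $\delta_\star=\gamma_\star-\tau$, they give $\norm{\delta_\star}_2\le Cc_2w\le c_0w/4$. We claim that if $\norm{\gamma-\tau}_2\le c_0w$ and $h=\gamma-\gamma_\star$, then
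\begin{equation}\label{eq:reg}
\langle\nabla\ell(\gamma),h\rangle\ge c\norm{Dh}_2^2,\qquad\norm{\nabla\ell(\gamma)}_2\le Cr_{\max}\norm{Dh}_2 .
\end{equation}

Suppose first that $\gamma\in\mathcal B$. Then $\nabla\ell(\gamma)=\bar Hh$, where $\bar H$ is the average of the Hessian on the segment from $\gamma_\star$ to $\gamma$. Since $cD^2\preceq\bar H\preceq CD^2$, both inequalities hold.

Suppose next that $\gamma\notin\mathcal B$. As $\gamma\in\mathcal Q$, we have $x:=\norm{D\delta}_2\ge\norm\Xi>c_0wr_{\min}/10$. Therefore
\[
\sqrt K\varepsilon r_{\min}\le Cc_2x,\qquad\norm{D\delta_\star}_2\le Cc_2x,\qquad\norm{\delta_\star}_\infty\le Cc_2 .
\]
For small $c_2$, it follows that $x/2\le\norm{Dh}_2\le2x$. Also, Lemma~\ref{lem:loc} with $\phi=\mathbf 1$ gives $\langle\nabla\ell,\delta\rangle\ge cx^2$. By \eqref{eq:M}, \eqref{eq:grad} and \eqref{eq:noise}, every $v\in\mathbb R^K$ satisfies
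\[
|\langle\nabla\ell,v\rangle|\le Cx\big(\norm{Dv}_2+x\norm v_\infty\big).
\]
For $v=\delta_\star$ the right-hand side is at most $Cc_2x^2$, which proves the first inequality in \eqref{eq:reg}. Since $x\le r_{\max}\norm\delta_2\le r_{\max}$, the supremum over unit vectors $v$ gives the second.

For small $c_3$, \eqref{eq:reg} implies
\[
\norm{h-\alpha\nabla\ell(\gamma)}_2^2\le\norm h_2^2-c\alpha\norm{Dh}_2^2\le(1-cc_3/\kappa_0^2)\norm h_2^2 .
\]
By induction, $\norm{\gamma^t-\tau}_2\le\norm{\gamma^0-\gamma_\star}_2+\norm{\delta_\star}_2\le c_0w$ for all $t$. So the contraction applies at every step. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:opt}

\paragraph{Part (a).}
Let $T=L=1$ and let $N$ be odd, so that the sampled frequencies are integers. Take $\tau_k=k/K$, so that $\Delta=1/K$. Suppose that some residue class $p$ modulo $K$ contains at most one sampled frequency at which $\widehat g\ne0$. Choose $X_k=e^{\jj2\pi pk/K}$.

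The $i$th entry of $A_{\tau+s\mathbf 1}X$ equals $K\widehat g(f_i)e^{-\jj2\pi f_is}$ if $f_i\equiv p\pmod K$, and vanishes otherwise. So $Y_0$ is a scalar multiple of $A_{\tau+s\mathbf 1}X$. Hence $\ell(\tau+s\mathbf 1)=0$ for all real $s$.

For the first assertion, let $K\ge3$ and $N=2(K^2+K)+1$. Let $\widehat g$ be the indicator of $\{K^2\le|f|\le K^2+K-2\}$. The class $p=-1$ misses the positive band and meets the negative band at most once. Moreover,
\[
\rho\le\frac{2(1+1/K)^4}{K-2},\qquad\text{so}\qquad\frac\Delta\rho\ge\frac{K-2}{2K(1+1/K)^4}\longrightarrow\frac12\quad\text{as }K\to\infty.
\]
For the second assertion, take $\widehat g\equiv1$ and $N=2K-1$. The class $p=0$ contains one sampled frequency, and $(N-1)\Delta\to2$.

\paragraph{Part (b).}
Repeating a snapshot changes neither $\ell$ nor the strengths, so we may assume $L=1$. Rescale $a(t)$ to unit length and put $B=N/T$. Then
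\[
a(s)^\HH a(t)=\chi(s-t),\qquad\chi(t)=\frac{\sin(\pi Bt)}{N\sin(\pi t/T)} .
\]
Let $\tau_k=(k-1)\Delta$. The vectors $a(\tau_k)$ are orthonormal. For a sign $\zeta$ to be chosen, take
\[
Y=\kappa_0\,a(0)+\zeta\,a(\Delta)+\sum_{k\ge3}a(\tau_k).
\]

We use the following criterion. Let $\gamma$ have distinct entries on the torus, and put $\widehat x=A_\gamma^\dagger Y$. \emph{If $\ell(\gamma)>0$ and $\widehat x_2=0$, then $\ell$ is not convex on any ball around $\gamma$.}

To see this, let $\Pi$ project onto the orthogonal complement of $\{a(\gamma_k):k\ne2\}$. As functions of the second coordinate $t$, near $t=\gamma_2$,
\[
2\ell=\norm{\Pi Y}_2^2-\frac{|a(t)^\HH\Pi Y|^2}{\norm{\Pi a(t)}_2^2},\qquad\widehat x_2=\frac{a(t)^\HH\Pi Y}{\norm{\Pi a(t)}_2^2}.
\]
Since $\Pi Y\ne0$, the analytic function $a(t)^\HH\Pi Y$ has isolated zeros. So $\ell$ has a strict local maximum in $t$ at $\gamma_2$, which proves the criterion.

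Put $s_0=\pi^2\Delta/(4\kappa_0)$. Suppose first that $s_0>1/(2B)$, and take $\zeta=1$ and $\gamma=\tau+e_2/B$. The vector $a(\Delta+1/B)$ is orthogonal to every $a(\tau_k)$, so the criterion applies. The distance from $\tau$ is $1/B<2s_0<5\Delta/\kappa_0$.

Suppose now that $s_0\le1/(2B)$, and consider $\gamma=\tau+se_1$ with $0\le s\le s_0$. The normal equations give
\[
\widehat x_1=\frac{\kappa_0\,\chi(s)}{1-\sum_{k\ge2}\chi(\tau_k-s)^2}\ge\kappa_0\,\chi(s),\qquad\widehat x_2=\zeta-\widehat x_1\,\chi(\Delta-s).
\]
The denominator is at least $\chi(s)^2>0$ by Bessel's inequality. Since $\sin(\pi Bs_0)\ge2Bs_0$, we have
\[
\chi(s_0)\ge\frac2\pi,\qquad|\chi(\Delta-s_0)|\ge\frac{2s_0}{\pi\Delta},
\]
so $\widehat x_1|\chi(\Delta-s)|\ge1$ at $s=s_0$. Let $\zeta$ be the sign of $\chi(\Delta-s_0)$. The real continuous function $\zeta\widehat x_2$ equals $1$ at $s=0$ and is nonpositive at $s=s_0$. It therefore vanishes at some $s\in(0,s_0]$. At that point $\ell>0$, because the $K+1\le N$ vectors $a(s),a(\tau_1),\dots,a(\tau_K)$ are linearly independent. The criterion applies, and $s\le\min\{1/B,5\Delta/\kappa_0\}$.

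\paragraph{Part (c).}
Take $L=K$ and $X=\sqrt L\,I$, and let $Z$ cancel the last column of $Y_0$. Then $r_{\min}=\kappa=1$ and $\norm R\le\norm{a(\tau_K)}_2^2=N$. By \eqref{eq:dirac},
\[
\frac\varepsilon w\le\frac N{TE_0}\cdot\frac{\sqrt{E_0E_2}}{E_1}=\frac N{N-1}\cdot\frac3{\sqrt5}\le3 .
\]
The objective vanishes whenever $\gamma_k=\tau_k$ for all $k<K$, whatever the value of $\gamma_K$. \qed

\section{Discussion}\label{sec:disc}

The dynamic range affects the landscape of $\ell$ in a limited way. It does not enter the separation needed for a basin to exist, nor the size of the cube in which the critical point is unique. It does limit the radius of convexity. The proof of Theorem~\ref{thm:opt}(b) shows why: displacing a strong spike by about $\Delta/\kappa_0$ can cancel the fitted amplitude of a weak neighbor.

Several questions remain. The radius and the noise level are shown to be optimal only for the Dirac PSF, and PSFs with rapidly decaying autocorrelation may allow larger basins. We do not know the correct order of $\Gamma$ when $\rho\kappa/\Delta$ is large. Finally, the constants, including their dependence on the margin $\eta$, have not been optimized.

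\appendix

\section{Prior Art on the Conditioning of Structured Matrices}

Let $I$ be a bounded interval and $q>0$. Selberg's construction \cite{Vaaler} provides continuous integrable functions $F_-\le\mathbf 1_I\le F_+$ with $\int F_\pm=|I|\pm q$, whose Fourier transforms vanish outside $(-1/q,1/q)$. By continuity, it does not matter whether $I$ contains its endpoints. Poisson summation then gives the following two-sided large sieve; see also \cite{Moitra}.

\begin{lemma}[Selberg]\label{lem:selberg}
Let $q=T/\Delta_\gamma<\infty$. For every bounded interval $I$, every $\nu\in\mathbb R$ and every $u\in\mathbb C^K$,
\[
(|I|-q)\norm u_2^2\le\sum_{p\in I\cap(\nu+\mathbb Z)}\Big|\sum_ku_ke^{-\jj2\pi p\gamma_k/T}\Big|^2\le(|I|+q)\norm u_2^2 .
\]
\end{lemma}

A set of $n$ consecutive integers is cut out both by an open interval of length $n+1$ and by a closed interval of length $n-1$. So when $p$ ranges over such a set,
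\begin{equation}\label{eq:sieve}
(n+1-q)\norm u_2^2\le\sum_p\Big|\sum_ku_ke^{-\jj2\pi p\gamma_k/T}\Big|^2\le(n-1+q)\norm u_2^2 .
\end{equation}

We also use the one-dimensional coarea formula. Let $h\ge0$ have compact support and bounded variation. For almost every $s>0$, the family $\mathcal I_s$ of connected components of $\{h>s\}$ is finite, and
\begin{equation}\label{eq:coarea}
h=\int_0^\infty\sum_{I\in\mathcal I_s}\mathbf 1_I\,ds,\qquad\int_0^\infty\#\mathcal I_s\,ds=\tfrac12\TV(h).
\end{equation}

\begin{lemma}[{\cite[Theorem~1]{F23}}]\label{lem:weighted}
For $p=0,1,2$ and $\Delta_\gamma>0$,
\[
\norm{(A_\gamma^{(p)})^\HH A_\gamma^{(p)}-TE_pI}\le TE_p\,\frac{\rho_p}{2\Delta_\gamma}.
\]
\end{lemma}

\begin{proof}
Decompose $P_p$ by \eqref{eq:coarea}, apply Lemma~\ref{lem:selberg} to each dilated interval $TI$, and integrate in $s$.
\end{proof}

\section{Gradient and Hessian Computations}

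\begin{lemma}\label{lem:deriv}
Let $\Sigma$ be Hermitian and $\ell_\Sigma(\gamma)=\frac12\tr(P_\gamma^\perp\Sigma)$. Suppose that $A=A_\gamma$ has full column rank. For $v\in\mathbb R^K$, put $V=\diag(v)$, $Q=A'VA^\dagger$ and $J=P^\perp Q$. Then
\[
\langle\nabla\ell_\Sigma,v\rangle=-\operatorname{Re}\tr(\Sigma J),\qquad
v^{\mathsf T}\nabla^2\ell_\Sigma\,v=\operatorname{Re}\tr\big(\Sigma\,[J^\HH J-JJ^\HH+2JQ-P^\perp A''V^2A^\dagger]\big).
\]
\end{lemma}

\begin{proof}
Let a dot denote differentiation along $\gamma+tv$, so that $\dot A=A'V$ and $\ddot A=A''V^2$. The formulas of Golub and Pereyra \cite{GP} read
\[
(P^\perp)^{\textstyle\cdot}=-J-J^\HH,\qquad(A^\dagger)^{\textstyle\cdot}=-A^\dagger Q+A^\dagger J^\HH .
\]
The first gives the gradient. Differentiating $J=P^\perp\dot AA^\dagger$ gives
\[
\dot J=-(J+J^\HH)Q+P^\perp A''V^2A^\dagger-JQ+JJ^\HH .
\]
Since $J^\HH Q=J^\HH J$, the Hessian formula follows.
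\end{proof}

\begin{thebibliography}{99}\footnotesize

\bibitem{KFL} M.~Kalra, M.~Ferreira Da Costa and K.~Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.

\bibitem{GP} G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10 (1973), 413--432.

\bibitem{TABL} Y.~Traonmilin, J.-F. Aujol, P.-J. B\'enard and A.~Leclaire. On strong basins of attractions for non-convex sparse spike estimation: upper and lower bounds. \emph{J. Math. Imaging Vision} 66 (2024), 57--74.

\bibitem{FC} M.~Ferreira Da Costa and Y.~Chi. Local geometry of nonconvex spike deconvolution from low-pass measurements. \emph{IEEE J. Sel. Areas Inf. Theory} 4 (2023), 1--15.

\bibitem{GKFL} J.~Gabet, M.~Kalra, M.~Ferreira Da Costa and K.~Lee. Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution. arXiv:2502.08035, 2025.

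\bibitem{MFP} S.~Michelena, M.~Ferreira Da Costa and J.~Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585, 2026.

\bibitem{FLL} A.~Fannjiang, W.~Li and W.~Liao. Optimality of Gradient-MUSIC for spectral estimation. arXiv:2504.06842, 2025.

\bibitem{Vaaler} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.

\bibitem{Moitra} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{Proc. STOC}, 2015.

\bibitem{F23} M.~Ferreira Da Costa. The condition number of weighted non-harmonic Fourier matrices with applications to super-resolution. Preprint hal-04261330, 2023.

\bibitem{GFL} J.~Gabet, M.~Ferreira Da Costa and K.~Lee. Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation. arXiv:2611.18900, 2026.

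\bibitem{FM} M.~Ferreira Da Costa and U.~Mitra. On the stability of super-resolution and a Beurling--Selberg type extremal problem. \emph{Proc. IEEE ISIT}, 2022.

\bibitem{Hockmann} M.~Hockmann. Analysis of the sparse super resolution limit using the Cram\'er--Rao lower bound. arXiv:2311.03178, 2023.

\bibitem{F26} M.~Ferreira Da Costa. A discrete Abel--Hilbert principle for conditioning of weighted and first-order confluent Vandermonde operators. Preprint hal-05667282, 2026.

\bibitem{Haraux} A.~Haraux. S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire. \emph{J. Math. Pures Appl.} 68 (1989), 457--465.

\bibitem{SWK} T.-J. Shan, M.~Wax and T.~Kailath. On spatial smoothing for direction-of-arrival estimation of coherent signals. \emph{IEEE Trans. Acoust. Speech Signal Process.} 33 (1985), 806--811.

\bibitem{Jaffard} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 461--476.

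\end{thebibliography}
\end{document}
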